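# THE PRICE OF A UNIFIED STATE: OPTIMAL LOCAL ACCELERATION UNDER NON-STATIONARY CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local training can reduce the number of communication rounds from order $\kappa$, the condition number, to order $\sqrt\kappa$. Separately, client drift and participation bias can be corrected with one vector per client, a server that stores only the model, and no clocks or counters. We determine when these two benefits are compatible. Let the participation probabilities vary within $[\delta,(1+\theta)\delta]$. Among all differentiable, rotation-equivariant methods with this state, the optimal number of rounds per constant factor of accuracy on smooth, strongly convex objectives is
$$\Theta\big((\sqrt\kappa+\min\{\theta,1\}^2\kappa)/\delta\big),$$
even with unlimited local computation. Fluctuations of any fixed size therefore force linear dependence on $\kappa$, whereas constant probabilities permit $\sqrt\kappa/\delta$ however unequal they are. We then show that client memory can overcome this barrier. With $O(\log\kappa)$ vectors per client and the same server and communication, $O(\epsilon^{-2}\kappa^{1/2+\epsilon}/\delta)$ rounds suffice whenever $\theta\le c\epsilon$.

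## 1 INTRODUCTION

Federated methods spend local computation to save communication (McMahan et al., 2017). For arbitrarily heterogeneous clients, ProxSkip proved that the saving is real: about $\sqrt\kappa$ drift-corrected steps per round reduce the number of rounds by the same factor (Mishchenko et al., 2022). Its extensions to partial participation sample clients from a fixed distribution (Grudzień et al., 2023; Condat et al., 2023). Actual availability changes over time and is unknown to the algorithm.

TRUSS (Anonymous, 2027) tolerates such availability with very little state. Each client keeps one vector, the server keeps the model, and nobody counts rounds or absences. Its guarantee, however, limits the combined step size of a whole local run to a small fraction of one gradient step. In that regime, local steps average out noise but do not accelerate optimization.

This leaves a basic question: can any method with so little state accelerate under changing availability? We give matching upper and lower bounds. The governing quantity is the relative size $\theta$ of the fluctuations, and full acceleration is possible exactly when $\theta=O(\kappa^{-1/4})$. Table 1 compares the resulting rates.

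Table 1: Rounds per constant factor of accuracy on strongly convex objectives. Memory is counted in model-sized vectors, and $\bar\theta=\min\{\theta,1\}$.

| Method | Participation | Rounds | Client mem. | Server mem. |
|---|---|---|---|---|
| ProxSkip | Full | $\sqrt\kappa$ | 1 | 1 |
| 5GCS (Grudzień et al., 2023) | Uniform cohorts | $1/\delta+\sqrt{\kappa/\delta}$ | 1 | 2 |
| TRUSS, under its step-size cap | Non-stationary | $\Omega(\kappa/\delta^3)$ | 1 | 1 |
| **Algorithm 1** | Non-stationary | $(\sqrt\kappa+\bar\theta^2\kappa)/\delta$ | 1 | 1 |
| **Every unified-state method** | Non-stationary | $\Omega((\sqrt\kappa+\bar\theta^2\kappa)/\delta)$ | 1 | 1 |
| **Algorithm 2** | Non-stationary, $\theta\le c\epsilon$ | $\epsilon^{-2}\kappa^{1/2+\epsilon}/\delta$ | $O(\log\kappa)$ | 1 |

The last three rows allow dependence between clients within a round. The TRUSS entry follows from Lemma B.1.

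**Contributions.**

- **Rigidity.** Every linearly convergent unified-state method linearizes to the TRUSS memory recursion, up to its step size and local solver (Proposition 1).
- **The optimal rate with one vector.** A variant of TRUSS with long local runs attains the rate above (Theorem 1), and no method in the class does better (Theorem 2).
- **Acceleration from logarithmic memory.** A ladder of leaky memories recovers nearly the full square-root speedup under fluctuations of constant size (Theorem 3).

## 2 RELATED WORK

**Local training and availability.** FedAWE, FOCUS and FedSUM correct unequal participation without establishing acceleration (Xiang et al., 2024; Ying et al., 2025; You and Pu, 2025). With one local step, TRUSS has the memory update of Finito and MISO (Defazio et al., 2014; Mairal, 2015). Mishchenko et al. (2018) showed that this update tolerates delays. With a proximal local solver it becomes block-coordinate Douglas–Rachford splitting (see Tran-Dinh et al., 2021). Analyses of that scheme assume identically distributed activations (Iutzeler et al., 2013; Combettes and Pesquet, 2015) or take small relaxations for cyclic orders (Chow et al., 2017). Algorithm 1 combines the TRUSS memory with the geometric run lengths of ProxSkip.

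**Structure and lower bounds.** Proposition 1 is in the spirit of the uniqueness theorem of Ryu (2020) and the canonical forms of Sundararajan et al. (2019). Arjevani et al. (2016) obtained $\sqrt\kappa$ lower bounds for stationary linear iterations. Recent lower bounds treat SCAFFOLD under uniform sampling (Tovmasyan et al., 2026) and Push-Pull on changing graphs (Wang et al., 2026). Each concerns one algorithm, while ours covers a memory class.

**Analysis of time-varying dynamics.** We reuse the backward weights of Anonymous (2027), which are absolute probability sequences (Touri and Nedić, 2014). Our instability is a discrete form of classical parametric resonance. Algorithm 2 borrows the constant-phase ladders of robust control (Oustaloup et al., 2000), and its analysis uses a multiplier of Zames and Falb (1968).

## 3 PROBLEM SETUP

We minimize $f=N^{-1}\sum_i f_i$ over $\mathbb R^d$ using exact gradients. The minimizer is $x^\star$.

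**Assumption 1 (Non-stationary participation).** The active sets $\mathcal S^r$ are independent across rounds and of the algorithm's randomness. The indicators $I_i^r=\mathbf 1_{\{i\in\mathcal S^r\}}$ have means $p_i^r\in[\delta,(1+\theta)\delta]\subset(0,1]$.

A participation law is *client-wise independent* if the indicators are also independent within each round.

**Assumption 2 (Curvature).** Each $f_i$ is $\mu$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\mu>1$.

**Definition 1 (Unified-state method).** The server stores $x\in\mathbb R^d$ and client $i$ stores $m_i\in\mathbb R^d$, all initially zero. Inactive clients do nothing. Active clients and the server compute
$$(m_i^r,u_i^r)=\mathcal C(f_i,x^{r-1},m_i^{r-1};\xi_i^r),\qquad x^r=x^{r-1}+c(|\mathcal S^r|)\sum_{i\in\mathcal S^r}u_i^r,$$
with i.i.d. seeds $\xi_i^r$ and nonzero gains $c(\cdot)$. The rules $\mathcal C$ and $c$ may depend on $N,d,\mu,\beta,\delta,\theta$. On quadratics $\frac12y^\top Ay-b^\top y$ we require two properties:

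1. Replacing $(A,b,x,m)$ by $(UAU^\top,Ub,Ux,Um)$, for orthogonal $U$, multiplies both outputs by $U$.
2. The outputs are differentiable in $(b,x,m)$ at zero, with a Jacobian that is integrable in the seed.

The local rule may be nonlinear and arbitrarily expensive. It may use gradient steps, local momentum, clipping, Newton steps or exact minimization. The definition excludes counters, step-size schedules and non-differentiable rules such as normalization.

**Definition 2 (Time constant).** A method has time constant $T$ if, for each participation law, there is $C<\infty$ such that
$$\mathbb E\|x^r-x^\star\|^2\le Ce^{-r/T}\max_i\|\nabla f_i(0)\|^2\tag{3.1}$$
for all $r$ and all objectives satisfying Assumption 2.

## 4 ALGORITHMS

Both algorithms start from zero. An active client receives $x$ and sends the change $u_i$ of its memory. The server adds $N^{-1}\sum_{i\in\mathcal S^r}u_i$ to $x$, so $x=N^{-1}\sum_im_i$ throughout.

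**Algorithm 1 (One memory).** Fix $K\in[1,\kappa]$, $h=K/\beta$ and $\alpha=1/8$. An active client does the following.

1. Draw $J\ge1$ from the geometric distribution with mean $K$.
2. From $y^0=x$, take $J$ steps $y^{k+1}=y^k-\beta^{-1}\big(\nabla f_i(y^k)+(m_i-x)/h\big)$.
3. Send $u_i=\alpha(y^J-x)$ and add it to $m_i$.

**Algorithm 2 (Memory ladder).** Fix $\epsilon\in(0,\frac12]$, $\alpha>0$, $h=1/\sqrt{\mu\beta}$ and $n=\lceil\log_2(1+\sqrt\kappa)/(1-\epsilon)\rceil$. For $0\le l\le n$, define gains $a_l=2^{-\epsilon l}$. Define leaks $\lambda_l=2^{-l}$ for $l<n$, and $\lambda_n=0$. Client $i$ stores $m_{i,0},\dots,m_{i,n}$, whose sum is $m_i$. When active, it does the following.

1. Compute $g_i=x-\operatorname{prox}_{hf_i}(2x-m_i)$.
2. For each $l$, set $v_{i,l}=-a_lg_i-\lambda_lm_{i,l}$ and add $\alpha v_{i,l}$ to $m_{i,l}$.
3. Send $u_i=\alpha\sum_lv_{i,l}$.

## 5 RESONANCE IN A UNIFIED MEMORY

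### 5.1 EXACTNESS FIXES THE RECURSION

The *linearization* of a method replaces $\mathcal C$ by its expected Jacobian at zero. We need only the Hessians $A_n=\mu I+(\beta-\mu)nn^\top$, where $n$ is a unit vector.

**Proposition 1 (Rigidity).** *Let $N,d\ge2$ and $\delta<1$. Suppose a unified-state method has a finite time constant over client-wise independent laws. Then there are nonzero numbers $h,\phi_\mu,\phi_\beta$ with the following property. On quadratics with Hessians $A_{n_i}$, the linearization has the server iterates of*
$$m_i^r=m_i^{r-1}+I_i^r\Phi_i\big(x^{r-1}-h\nabla f_i(x^{r-1})-m_i^{r-1}\big),\qquad x^r=\frac1N\sum_im_i^r,\tag{5.1}$$
*started from zero, where $\Phi_i=\phi_\mu(I-n_in_i^\top)+\phi_\beta n_in_i^\top$. These iterates satisfy (3.1) for every law for which the method does.*

Write $\psi_\lambda=h\lambda\phi_\lambda$ for $\lambda\in\{\mu,\beta\}$. At curvature $\lambda$, the model moves at rate $\delta\psi_\lambda$ and the corrections are learned at rate $\delta\phi_\lambda$. These rates obey
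$$\phi_\beta\,\psi_\mu=\phi_\mu\,\psi_\beta/\kappa.\tag{5.2}$$
Stability bounds $\phi_\mu$ and $\psi_\beta$. Full acceleration therefore requires both $\phi_\beta$ and $\psi_\mu$ to be of order $\kappa^{-1/2}$.

### 5.2 SLOW MODES RESONATE

When both rates are small, a slight misalignment of the Hessians makes error oscillate between the model and the corrections. Changing availability in step with this oscillation amplifies it.

**Proposition 2 (Resonance).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $N\ge3$, $d\ge2$ and $\vartheta=\min\{\theta,\frac14\}>0$. Suppose $h,\phi_\mu,\phi_\beta>0$, $\delta\phi_\mu\le6/5$, and*
$$\max\{\phi_\beta,\psi_\mu\}\le c_0\vartheta^2\min\{\phi_\mu,\psi_\beta\}.\tag{5.3}$$
*Then there are quadratics with Hessians $A_{n_i}$ and a $P$-periodic, client-wise independent law with probabilities in $\{\delta,(1+\vartheta)\delta\}$ for which (5.1) satisfies*
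$$\|\mathbb Ex^{jP}-x^\star\|\ge(1+\vartheta/16)^j\|x^\star\|>0\qquad\text{for all }j.$$

A convergent method must keep one of the two slow rates large enough to violate (5.3). Identity (5.2) then forces the other to be $O(1/(\vartheta^2\kappa))$.

### 5.3 DAMPING AT EVERY TIME SCALE

A single memory integrates the local displacements, so it barely damps slow oscillations. The ladder instead behaves like an integrator of order $1-\epsilon$. At every time scale it removes a fraction of order $\epsilon$ of an oscillation per cycle, while fluctuations add a fraction of order $\theta$. Appendix C makes this comparison rigorous for nonlinear objectives and random participation.

## 6 CONVERGENCE GUARANTEES AND LOWER BOUND

**Theorem 1 (One-vector upper bound).** *Let Assumptions 1–2 hold. Suppose that $\theta^2K\le1/800$, or $K=1$, or the probabilities do not depend on $r$. Then Algorithm 1 satisfies*
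$$\mathbb E\|x^R-x^\star\|^2\le(2+\theta)\exp\Big(-\frac{\delta R}{128(K+\kappa/K)}\Big)\max_i\|x^\star-h\nabla f_i(x^\star)\|^2.$$

**Theorem 2 (Lower bound).** *Let $N\ge3$, $d\ge2$ and $\delta\le\frac12$. Every time constant of a unified-state method satisfies*
$$T\ge\frac c\delta\Big(\sqrt{\kappa/B}+\bar\theta^2\kappa/B\Big)$$
*with $B=1$ and an absolute constant $c>0$. If (3.1) is required only for client-wise independent laws, the bound holds with $B=\min\{N,1/\delta\}$.*

Algorithm 1 is a unified-state method. Taking $K=\max\{1,\min\{\sqrt\kappa,1/(800\theta^2)\}\}$ gives the matching rate.

**Corollary 1 (Optimal rate).** *For $N\ge3$, $d\ge2$ and $\delta\le\frac12$, the optimal time constant of unified-state methods is $\Theta\big((\sqrt\kappa+\bar\theta^2\kappa)/\delta\big)$.*

**Theorem 3 (Logarithmic memory).** *There is an absolute constant $c_1>0$ such that, under Assumptions 1–2 with $\theta\le c_1\epsilon$, Algorithm 2 with $\alpha=c_1\epsilon^2$ has time constant $O(\epsilon^{-2}\kappa^{1/2+\epsilon}/\delta)$.*

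For small fixed $\theta$, Theorems 2 and 3 give a nearly quadratic separation between one vector and $O(\log\kappa)$ vectors. The proofs are in Appendices A–C.

**Remark (Number of local steps).** TRUSS with $K\le\kappa$ exact local steps of size $1/\beta$ and unit server step has $\phi_\lambda=K^{-1}\sum_{k<K}(1-\lambda/\beta)^k$. Thus $\phi_\beta=1/K$, $\psi_\beta=1$, $\phi_\mu\in[\frac12,1]$ and $\psi_\mu\le K/\kappa$. By Proposition 2, it can diverge whenever $2/(c_0\vartheta^2)\le K\le c_0\vartheta^2\kappa/2$. This range lies outside the step-size cap of its convergence theorem. The same holds for Algorithm 1, which has $\phi_\lambda=\alpha/(1+(K-1)\lambda/\beta)$.

**Remark (Counters matter).** Give each client a phase bit, and give the server a phase bit and a counter. In one phase, each client updates once against a frozen model. In the next, each uploads its memory once, and the server overwrites the model with their average. This simulates a full-participation round in $O(\log N/\delta)$ expected rounds, so $O(\sqrt\kappa\log N/\delta)$ rounds per constant factor suffice for every $\theta$. By Theorem 2, scalar state is therefore worth a factor of order $\sqrt\kappa/\log N$ at constant $\theta$, although memory comparisons usually omit it.

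## 7 CONCLUSION

With a unified state, constant imbalance in participation is compatible with full acceleration, while fluctuation adds order $\bar\theta^2\kappa/\delta$ to the time constant. For small fluctuations, logarithmically many client vectors remove almost all of this cost. Two questions remain open. Under client-wise independence, our bounds differ by a factor of at most order $\min\{N,1/\delta\}$. We also do not know whether a bounded number of client vectors can improve the exponent of $\kappa$ at fixed $\theta$.

## A CONVERGENCE ANALYSIS WITH ONE MEMORY

Throughout the appendices, $\operatorname{avg}$ denotes the average over clients, and client-indexed collections have norm $\|v\|^2=\operatorname{avg}\|v_i\|^2$. Auxiliary symbols are local to each proof.

**Error coordinates.** Let $m_i^\star=x^\star-h\nabla f_i(x^\star)$. Subtract $x^\star$ from all models, $m_i^\star$ from $m_i$, and $\nabla f_i(x^\star)$ from $\nabla f_i$. The updates are unchanged, and now $\nabla f_i(0)=0$. Put $e_i=m_i-x$, so that $\operatorname{avg}e_i=0$ and $\|m\|^2=\|x\|^2+\|e\|^2$.

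### A.1 ONE LOCAL RUN

Condition on the state before a round, and generate a local run for every client. For client $i$ define
$$v_i=y^J-x,\qquad \bar v_i=\mathbb Ev_i,\qquad Y=y^{J-1},\qquad g_i=h\,\mathbb E\nabla f_i(Y),$$
$$D_i=h\,\mathbb E\langle Y,\nabla f_i(Y)\rangle,\qquad Q_i=\mathbb E\|v_i\|^2+D_i,\qquad Q=\operatorname{avg}Q_i.$$
All expectations are finite, because $\|y^k\|$ grows at most linearly in $k$.

**Lemma A.1 (Local dissipation).** *We have $\bar v_i=-g_i-e_i$ and*
$$-2\langle x,g_i\rangle+2\langle e_i,\bar v_i\rangle\le-Q_i,\qquad\|e_i\|^2\le2KQ_i,\qquad\|x\|^2\le\frac{2\kappa}KQ_i.$$

*Proof.* *Use memorylessness.* With probability $1/K$ we have $Y=x$. Otherwise $Y$ has the law of $y^J$. Hence, for any function $\varphi$ of polynomial growth,
$$\mathbb E\varphi(y^J)-\varphi(x)=K\,\mathbb E[\varphi(y^J)-\varphi(Y)].\tag{A.1}$$
Since $y^J+e_i/K=Y-\nabla f_i(Y)/\beta$, the choice $\varphi(y)=y$ gives $\bar v_i=-g_i-e_i$.

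*Square the last step.* Cocoercivity gives $\|\nabla f_i(Y)\|^2\le\beta\langle Y,\nabla f_i(Y)\rangle$. Therefore
$$\|y^J\|^2+\tfrac2K\langle y^J,e_i\rangle\le\|Y\|^2-\tfrac1\beta\langle Y,\nabla f_i(Y)\rangle.$$
With $\varphi=\|\cdot\|^2$, identity (A.1) yields $\mathbb E\|x+v_i\|^2-\|x\|^2+2\langle x+\bar v_i,e_i\rangle\le-D_i$. Expanding gives the first inequality.

*Bound the state.* Cocoercivity and Jensen's inequality give $\|g_i\|^2\le KD_i$. Strong convexity gives $\|\mathbb EY\|^2\le\kappa D_i/K$. The last two claims follow from $e_i=-g_i-\bar v_i$ and $x=\mathbb EY-(1-1/K)\bar v_i$. □

### A.2 PROOF OF THEOREM 1

**Small fluctuations.** Suppose $\theta^2K\le1/800$. Then $\theta<0.036$ and $\theta\|e\|\le\sqrt Q/20$.

*Define the weights.* Set $w_i^R=1$ and
$$\gamma_r=\alpha\operatorname{avg}(p_i^rw_i^r),\qquad w_i^{r-1}=(1-\alpha p_i^r)w_i^r+\gamma_r.$$
Backward induction gives $\operatorname{avg}w_i^r=1$, $\alpha\delta\le\gamma_r\le\alpha\delta(1+\theta)$, and $(1+\theta)^{-1}\le w_i^r\le1+\theta$. Define
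$$z^r=\operatorname{avg}(w_i^rm_i^r),\qquad V_r=\|z^r\|^2+\|e^r\|^2.$$
Fix a round $r$ and omit the superscript $r-1$. Put $q_i=p_i^r/\delta$ and $c_i=q_iw_i^r$. Then
$$0.96\le c_i\le1.08,\qquad|c_i-1|\le3\theta,\qquad|c_i-q_i|\le1.04\,\theta,\qquad\|z-x\|\le\theta\|e\|.$$

*Expand the potential.* The weight recursion gives
$$z^r-z=\alpha\delta\operatorname{avg}(c_ie_i)+\alpha\operatorname{avg}(w_i^rI_i^rv_i).$$
Its conditional mean is $-\alpha\delta\operatorname{avg}(c_ig_i)$. Since $\|\operatorname{avg}(c_ie_i)\|\le3\theta\|e\|\le0.15\sqrt Q$, its second moment is at most
$$\alpha^2\delta\big(0.045+2(1+\theta)^3\big)Q\le2.3\,\alpha^2\delta Q.$$
Centering cannot increase the norm, so $\|e^r\|^2\le\operatorname{avg}\|e_i+\alpha I_i^rv_i\|^2$. Together, these give
$$\frac{\mathbb EV_r-V_{r-1}}{\alpha\delta}\le\operatorname{avg}c_i\big[-2\langle x,g_i\rangle+2\langle e_i,\bar v_i\rangle\big]+2\operatorname{avg}(q_i-c_i)\langle e_i,\bar v_i\rangle-2\langle z-x,\operatorname{avg}c_ig_i\rangle+3.4\,\alpha Q.$$

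*Collect the terms.* From $g_i=-\bar v_i-e_i$ we get $\|\operatorname{avg}c_ig_i\|\le1.23\sqrt Q$. The four terms are thus at most $-0.96Q$, $0.104Q$, $0.123Q$ and $0.425Q$. Hence $\mathbb EV_r-V_{r-1}\le-\delta Q/32$. Moreover,
$$V_{r-1}\le2\|x\|^2+2\|e\|^2\le4(K+\kappa/K)Q.$$
The claim follows because $V_0\le2\|m^0\|^2$ and $V_R\ge\|x^R\|^2$.

**Constant probabilities.** Use the standard weighted norm $V=\operatorname{avg}(\|m_i\|^2/p_i)$. Since $\operatorname{avg}\bar v_i=-\operatorname{avg}g_i$, Lemma A.1 gives $2\operatorname{avg}\langle m_i,\bar v_i\rangle\le-Q$. Hence $\mathbb EV^+-V\le-\alpha(1-\alpha)Q$. Now use $\|x\|^2/(1+\theta)\le\delta V\le\|m\|^2\le2(K+\kappa/K)Q$.

**One local step.** If $K=1$, an active client sets $m_i^+=(1-\alpha)m_i+\alpha(x-\nabla f_i(x)/\beta)$. We have $\|x-\nabla f_i(x)/\beta\|^2\le(1-1/\kappa)\|x\|^2$. By convexity of the squared norm, $\max_i\mathbb E\|m_i\|^2$ contracts by $1-\alpha\delta/\kappa$ in each round. □

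## B LOWER BOUND

### B.1 PROOF OF PROPOSITION 1

*Linearize.* Equivariance under $-I$ shows that $\mathcal C$ vanishes at $(b,x,m)=0$. Fix the Hessians and replace each $b_i$ by $tb_i$. By the chain rule, $x^r/t$ converges as $t\to0$ to the iterate generated by the random Jacobians. Fatou's lemma transfers (3.1) to that iterate. Its conditional mean given the active sets is the iterate of the linearization, because the seeds are independent. Jensen's inequality transfers (3.1) once more.

At $A_n$, each Jacobian block commutes with all orthogonal maps that fix $A_n$. It is therefore scalar on the span of $n$ and on $n^\perp$. By equivariance, the two scalars do not depend on $n$.

To identify the scalars, let each $n_i$ be the first or second coordinate vector, and take $b_i$ along the first. This gives a scalar problem with arbitrary curvatures $\lambda_i\in\{\mu,\beta\}$. Use independent participation with probability $\delta$. Then $x^r\to x^\star$ in $L^2$.

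*Identify the memory.* At curvature $\lambda$, write the message as $u=k_1x+k_2m+k_3b$. The event $\mathcal S^r=\{i\}$ has a fixed positive probability and moves the server by $c(1)u_i$. So the message that client $i$ would send tends to zero in $L^2$. Every pair $(x^\star,b_i)$ occurs for a suitable choice of the other clients.

If $k_2=0$, it follows that $k_1=k_3=0$. The server then never moves when all curvatures equal $\lambda$, which is impossible. Hence $k_2\ne0$ and
$$m_i^r\to-(k_1x^\star+k_3b_i)/k_2\quad\text{in }L^2.$$
The memory increment is a linear form that vanishes at all these limits. They fill the kernel of $u$, so the increment equals $t_\lambda u$ for some scalar $t_\lambda$. Thus $m_i=t_\lambda M_i$, where $M_i$ is the sum of the client's past messages.

If $t_\lambda=0$, every limit is zero, so $k_1=k_3=0$ and again nothing moves. Therefore
$$u_i=\phi_\lambda(B_\lambda x+h_\lambda b_i-M_i),\qquad\phi_\lambda=-t_\lambda k_2\ne0,\qquad M_i^r\to B_\lambda x^\star+h_\lambda b_i$$
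for some scalars $B_\lambda,h_\lambda$. Also $h_\lambda\ne0$, since otherwise nothing moves.

*Identify the server gain.* Let $\bar c=\mathbb E[c(|\mathcal S^r|)\mid i\in\mathcal S^r]$. Then $x^r-\bar c\sum_iM_i^r$ is a martingale that starts at zero and converges in $L^2$ to a constant. It is therefore identically zero. Its first step, for identical clients with $b\ne0$, shows that $c(s)=\bar c$ for every $s\ge1$. Rescale the messages so that $\bar c=1/N$. Then $x=\operatorname{avg}M_i$.

*Identify the target.* In the limit, $x^\star=\operatorname{avg}(B_{\lambda_i}x^\star+h_{\lambda_i}b_i)$. Take $\lambda_1=\mu$, $\lambda_2=\beta$, $b_1=-b_2=1$, and all other $b_i=0$. This gives $h_\mu=h_\beta=:h$. Identical clients with $b_i=\lambda$ give $B_\lambda=1-h\lambda$. These scalar identities hold on both eigenspaces of every $A_n$, so the vectors $M_i$ follow (5.1). □

Because $h\ne0$, the linear terms $b_i$ can be chosen to make $(m_i^\star)_i$ any prescribed collection. We may therefore study (5.1) in error coordinates from any initial state.

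### B.2 CONSTRAINTS FROM CONSTANT PARTICIPATION

**Lemma B.1 (Admissible rates).** *Under the hypotheses of Theorem 2, for $\lambda\in\{\mu,\beta\}$,*
$$\frac1{4\delta T}\le\phi_\lambda<\frac6{2+\delta},\qquad\frac1{4\delta T}\le\psi_\lambda<2B.$$

*Proof.* Give all clients scalar curvature $\lambda$ and drop the subscript. An active memory changes by $-(\psi x+\phi e_i)$. Put $W=\delta(1-\delta)(\psi^2x^2+\phi^2\|e\|^2)$. Under independent participation with probability $\delta$,
$$\mathbb E(x^+)^2=(1-\delta\psi)^2x^2+\frac WN,\qquad\mathbb E\|e^+\|^2=(1-\delta\phi)^2\|e\|^2+\Big(1-\frac1N\Big)W.$$
The first identity shows that $\mathbb E\|e^r\|^2$ is also $O(e^{-r/T})$. All coefficients are nonnegative, so both diagonal coefficients,
$$1-2\delta\psi+\delta\psi^2\Big(\delta+\frac{1-\delta}N\Big)\quad\text{and}\quad1-2\delta\phi+\delta\phi^2\Big(1-\frac{1-\delta}N\Big),$$
are at most $e^{-1/T}<1$. This gives $0<\phi<6/(2+\delta)$ and $0<\psi<2\min\{N,1/\delta\}$.

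The second coefficient is at least $1-3\delta/2\ge1/4$. Thus $1/T\le\log4$, so $1-e^{-1/T}\ge1/(2T)$. Both lower bounds follow.

If dependent laws are allowed, activate all clients together with probability $\delta$. Then $\mathbb Ex^2$ is multiplied by $1-\delta+\delta(1-\psi)^2$ in each round, which forces $\psi<2$. □

### B.3 PROOF OF PROPOSITION 2

Here $O(\cdot)$ hides absolute constants. Set
$$\xi=\sqrt{c_0}\,\vartheta,\qquad\omega=\xi\min\{1,\psi_\beta/\phi_\mu\},\qquad\nu=2\lfloor N/3\rfloor/N\in[\tfrac25,\tfrac23].$$
By (5.3), $\phi_\beta\le\psi_\beta/2$. Define $\tau>0$ by $\nu\tau^2(\psi_\beta-\phi_\beta)=\phi_\mu\omega^2$. Then (5.3) gives
$$h\mu\le\xi\omega,\qquad\phi_\beta/\phi_\mu\le\xi\omega,\qquad\tau^2\le5\xi\omega<1.\tag{B.1}$$

*Choose the instance.* Work in the first two coordinates, and put $\bar\tau=\sqrt{1-\tau^2}$. Two groups of $\lfloor N/3\rfloor$ clients have $n_\pm=(\tau,\pm\bar\tau)$ and participate with probability $\delta$. The remaining clients have $n=(0,1)$ and probability $q\delta$, where $q\in\{1,1+\vartheta\}$ will change over time.

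The mean errors follow (5.1) with $I_i^r$ replaced by $p_i^r$. Consider mean errors
$$s\bar\tau\,(\bar\tau,\mp\tau)+\frac{\omega t}{\nu\tau}\,n_\pm$$
in the two groups, and $(s',0)$ for the remaining clients. Their average is $(\mathsf x,0)$, where
$$\mathsf x=\bar s-\nu\tau^2s+\omega t,\qquad\bar s=\nu s+(1-\nu)s'.$$
Projecting the update on each client's eigenvectors shows that this form is preserved. With $\eta=\delta\phi_\mu$, the one-round changes are
$$\Delta s=\eta\big((1-h\mu)\mathsf x-s\big),\qquad\Delta s'=\eta q\big((1-h\mu)\mathsf x-s'\big),\qquad\Delta t=-\eta\Big(\omega\mathsf x+\frac{\phi_\beta}{\phi_\mu}t\Big).$$

*Separate rotation from decay.* While $q$ is constant, define
$$\bar q=\nu q+1-\nu,\qquad\rho=\sqrt{q/\bar q},\qquad z=\frac{\nu qs+(1-\nu)s'}{\bar q},\qquad D=s-s'.$$
Let $\zeta=z+\mathrm i\rho t$ and $X=|\zeta|+|D|$. By (B.1), $(1-h\mu)\mathsf x-\bar s=\omega t+O(\xi\omega X)$. Also $\bar s-z=O(|D|)$. Substitution gives
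$$\zeta^+=(1-\mathrm i\rho\eta\omega)\zeta+\eta\omega\,O(|D|+\xi X),\qquad D^+=(1-\eta\bar q)D+O(\eta\omega X).\tag{B.2}$$
Since $\eta\le6/5$ and $1\le\bar q\le5/4$, we have $|1-\eta\bar q|\le1-\eta/3$.

*Follow a quarter turn.* Hold $q$ fixed for $L=\lceil\pi/(2\rho\eta\omega)\rceil$ rounds. By (B.2), $X^+\le(1+O(\eta\omega))X$, so $X^j=O(X^0)$ for $j\le L$. Consequently
$$|D^j|\le(1-\eta/3)^j|D^0|+O(\omega X^0).$$
Thus both $|D^L|$ and $\eta\omega\sum_{j<L}|D^j|$ are $O(\omega X^0)$. Moreover, $(1-\mathrm i\rho\eta\omega)^L=-\mathrm i+O(\omega)$. Summing the errors in (B.2), the phase acts as
$$(z,t,D)\mapsto(\rho t,\,-z/\rho,\,0)+O(\xi X^0).$$

*Compose two phases.* Use $q=1$ first, for which $\rho=1$. Then use $q=1+\vartheta$, for which
$$\rho^2=1+\frac{(1-\nu)\vartheta}{1+\nu\vartheta}\ge1+\frac{2\vartheta}7,\qquad\text{so}\qquad\rho\ge1+\frac\vartheta8.$$
The two definitions of $z$ differ by a bounded multiple of $D$. In the coordinates of the first phase, one period is therefore the real matrix
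$$\operatorname{diag}(-\rho,\,-1/\rho,\,0)+O(\xi).$$

Choose $c_0$ so small that each absolute row sum of the error is at most $\vartheta/32$. The first Gershgorin disc is then disjoint from the others. It contains exactly one eigenvalue, which is real and has modulus at least $1+\vartheta/16$. The largest coordinate of its eigenvector is $z$, because the eigenvalue lies in no other disc. After decreasing $c_0$ if necessary, $\mathsf x=z+O(\xi|z|)\ne0$. Take this eigenvector as the initial error and repeat the two phases periodically. □

### B.4 PROOF OF THEOREM 2

Lemma B.1 and (5.2) give
$$(4\delta T)^{-2}\le\phi_\beta\psi_\mu=\phi_\mu\psi_\beta/\kappa\le6B/\kappa,$$
so $\delta T\ge\sqrt{\kappa/(96B)}$.

Now let $\theta>0$. Lemma B.1 gives $h,\phi_\mu,\phi_\beta>0$ and $\delta\phi_\mu\le6/5$. The linearization converges, so (5.3) must fail by Proposition 2. Hence
$$\frac1{4\delta T}\le\min\{\phi_\beta,\psi_\mu\}=\frac{\phi_\mu\psi_\beta}{\kappa\max\{\phi_\beta,\psi_\mu\}}\le\frac{\max\{\phi_\mu,\psi_\beta\}}{c_0\vartheta^2\kappa}\le\frac{3B}{c_0\vartheta^2\kappa}.$$
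Since $\vartheta\ge\bar\theta/4$, the two bounds prove the theorem. □

## C CONVERGENCE ANALYSIS OF THE MEMORY LADDER

Here $\lesssim$ hides absolute constants. We take $c_1\le1/4$ and set
$$\eta=\alpha\delta,\qquad\nu=\frac1{1+\sqrt\kappa},\qquad\sigma=\frac{2^{-n}}{36},\qquad\varrho^2=1-2\eta\sigma.$$
Geometric sums and the choice of $n$ give
$$\sum_la_l\le\frac2\epsilon,\qquad\eta\sum_la_l\le\frac14,\qquad\sum_{l<n}\frac{a_l}{\lambda_l}\le3a_n2^n,\qquad a_n2^n\ge\frac1\nu.\tag{C.1}$$
Write $m_l$, $v_l$ and $g$ for the collections over clients. In error coordinates, $m^\star$ is subtracted from level $n$.

### C.1 MONOTONICITY AND THE UNPERTURBED LADDER

For $h=1/\sqrt{\mu\beta}$, the map $2\operatorname{prox}_{hf_i}-I$ is Lipschitz with constant $(\sqrt\kappa-1)/(\sqrt\kappa+1)=1-2\nu$ (Giselsson and Boyd, 2017). The map $m\mapsto m-2g(m)$ applies these contractions after the isometry $m\mapsto(2x-m_i)_i$. Hence differences satisfy both $\langle\Delta m,\Delta g\rangle\ge\nu\|\Delta m\|^2$ and $\langle\Delta m,\Delta g\rangle\ge\|\Delta g\|^2$. The quadratic form
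$$\mathsf q(m,g)=2\operatorname{Re}\langle m,g\rangle-\|g\|^2-\nu\|m\|^2$$
is thus nonnegative on differences of points of the graph of $g$. This graph contains the origin.

**Lemma C.1 (Unperturbed decay).** *If every indicator is replaced by $\delta$, then $V=\sum_l\|m_l\|^2/a_l$ contracts in each round by the factor $1-\eta2^{-n}/7<\varrho^2$.*

*Proof.* Let $L=\sum_{l<n}\lambda_l\|m_l\|^2/a_l$. Expanding $m_l^+=m_l+\eta v_l$ gives
$$V^+-V\le-2\eta\langle m,g\rangle-2\eta L+2\eta^2\Big(\sum_la_l\|g\|^2+L\Big)\le-\eta(\nu\|m\|^2+L).$$
By Cauchy–Schwarz and (C.1), $\|m_n\|^2\le2\|m\|^2+6a_n2^nL$. Hence $V\le7\cdot2^n(\nu\|m\|^2+L)$. □

Fix a horizon $R$, and continue the algorithm after round $R$ with indicators replaced by $\delta$. There are finitely many outcomes, and Lemma C.1 makes all series below converge.

For a sequence $y^r$, let $\tilde y(z)=\sum_{r\ge0}y^rz^{-r}$ on the circle $|z|=\varrho$. Write $\oint$ for the average over this circle. Parseval's identity reads $\oint\|\tilde y\|^2=\sum_r\varrho^{-2r}\|y^r\|^2$. Put $s=(z-1)/\eta$ and $\tau=\min\{|s|,1\}$. Then
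$$\operatorname{Re}s=-\sigma-\tfrac\eta2|s|^2,\qquad|s+\lambda|^2=(1-\eta\lambda)|s|^2+\lambda(\lambda-2\sigma).\tag{C.2}$$
In particular, $\tau\ge\sigma$, and $|s+\lambda_l|^2$ lies between $\frac12(|s|^2+\lambda_l^2)$ and $|s|^2+\lambda_l^2$.

**Lemma C.2 (Monotonicity across time scales).** *The weight $\Pi=|s|\arctan(1/|s|)$ lies in $[\frac\pi4\tau,\frac\pi2\tau]$ and satisfies $\oint\Pi\,\mathsf q(\tilde m,\tilde g)\ge0$ for every outcome.*

*Proof.* Let $y^r=(m^r,g^r)$ and $2\sigma<\lambda<1/\eta$. Define probability measures on the graph as follows. The measure $\pi_0$ is the point mass at zero, and $\pi_{r+1}$ gives weight $1-\eta\lambda$ to $\pi_r$ and weight $\eta\lambda$ to $y^r$. Let $\hat y^r$ be the mean of $\pi_r$, and let $C_r=\frac12\iint\mathsf q(y-y')\,d\pi_r\,d\pi_r\ge0$.

The variance formula for a mixture gives
$$\eta\lambda\,\mathsf q(y^r-\hat y^r)=\frac{C_{r+1}}{1-\eta\lambda}-C_r\ge\varrho^{-2}C_{r+1}-C_r.$$
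Multiply by $\varrho^{-2r}$ and sum, using $C_0=0$. The transform of $y-\hat y$ is $s\tilde y/(s+\lambda)$. By Parseval and (C.2),
$$\oint\frac{|s|^2}{|s|^2+t^2}\,\mathsf q(\tilde y)\ge0,\qquad t^2=\frac{\lambda(\lambda-2\sigma)}{1-\eta\lambda}.$$
Every $t>0$ arises in this way. Integrating over $t\in(0,1)$ gives the weight $\Pi$. □

### C.2 PROOF OF THEOREM 3

*Treat participation as a disturbance.* Write $m_l^{r+1}=m_l^r+\eta(v_l^r+\zeta_l^r)$, where $\zeta_{i,l}^r=(I_i^{r+1}/\delta-1)v_{i,l}^r$. Let $Z_l=\tilde\zeta_l+zm_l^0/\eta$. Then $(s+\lambda_l)\tilde m_l=-a_l\tilde g+Z_l$, so
$$\tilde m=-G\tilde g+E,\qquad G=\sum_l\frac{a_l}{s+\lambda_l},\qquad E=\sum_l\frac{Z_l}{s+\lambda_l},\qquad\tilde v_l=-\frac{a_ls\tilde g+\lambda_lZ_l}{s+\lambda_l}.\tag{C.3}$$
We compare the two energies
$$\mathcal V=\sum_l\frac1{a_l}\oint\|\tilde v_l\|^2,\qquad\mathcal Z=\sum_l\frac1{a_l}\oint\frac{\|Z_l\|^2}{1+|s|^2}.$$

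*Bound the damping from below.* Let $P=\sum_{l<n}a_l\lambda_l/|s+\lambda_l|^2$. If $|s|<1$, some $l<n$ has $|s|\le\lambda_l\le72|s|$. Hence $P+1\ge\tau^{\epsilon-1}/144$ for all $s$. By (C.1) and (C.2),
$$2\operatorname{Re}G+1\ge P+\frac12-\frac{2\sigma a_n}{|s|^2}.$$
To absorb the last term, use
$$\frac{a_n\tilde g}s=E-\tilde m-\sum_{l<n}\frac{a_l\tilde g}{s+\lambda_l}.$$
Cauchy–Schwarz and (C.1) give
$$\frac{2\sigma a_n}{|s|^2}\|\tilde g\|^2\le\frac{6\sigma}{a_n}\big(\|E\|^2+\|\tilde m\|^2+3a_n2^nP\|\tilde g\|^2\big)\le6\tau^{1-\epsilon}\|E\|^2+\nu\|\tilde m\|^2+\frac P2\|\tilde g\|^2.$$
Substituting $\tilde m=-G\tilde g+E$ into the inner product in $\mathsf q$ therefore yields
$$\mathsf q(\tilde m,\tilde g)\le-\frac{\tau^{\epsilon-1}}{288}\|\tilde g\|^2+2\|E\|\|\tilde g\|+6\tau^{1-\epsilon}\|E\|^2.$$
Young's inequality and Lemma C.2 now give
$$\oint\tau^\epsilon\|\tilde g\|^2\lesssim\oint\tau^{2-\epsilon}\|E\|^2.\tag{C.4}$$

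*Bound the response to disturbances.* Split the levels $l<n$ according to whether $\lambda_l\le|s|$, and use $a_n\le6\tau^\epsilon$ for the last level. Summing the two geometric series gives
$$\sum_l\frac{a_l}{|s+\lambda_l|^2}\lesssim\frac{\tau^\epsilon}{\epsilon|s|^2}.\tag{C.5}$$
By Cauchy–Schwarz, (C.5) and $\tau^2/|s|^2\le2/(1+|s|^2)$, the right side of (C.4) is $\lesssim\mathcal Z/\epsilon$. Also $\lambda_l^2/|s+\lambda_l|^2\le2/(1+|s|^2)$. The formula for $\tilde v_l$ in (C.3) then gives, for every outcome,
$$\mathcal V\lesssim\frac1\epsilon\oint\tau^\epsilon\|\tilde g\|^2+\mathcal Z\lesssim\frac{\mathcal Z}{\epsilon^2}.\tag{C.6}$$

*Bound the disturbances.* For $r<R$, split
$$\zeta_{i,l}^r=\Big(\frac{p_i^{r+1}}\delta-1\Big)v_{i,l}^r+\frac{I_i^{r+1}-p_i^{r+1}}\delta\,v_{i,l}^r.$$
By Parseval, the first part contributes $\lesssim\theta^2\mathcal V$ to $\mathcal Z$.

The second part is a martingale difference sequence. At every point of the circle, its transform has second moment at most $(2/\delta)\,\mathbb E\oint\|\tilde v_l\|^2$. Since $|s|\gtrsim|\arg z|/\eta$, we have $\oint(1+|s|^2)^{-1}\lesssim\eta=\alpha\delta$. Including the initial condition,
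$$\mathbb E\mathcal Z\lesssim(\theta^2+\alpha)\,\mathbb E\mathcal V+\frac{\|m^\star\|^2}{a_n\eta^2}.\tag{C.7}$$

*Close the two bounds.* We have $\theta^2+\alpha\le2c_1\epsilon^2$ and $\mathbb E\mathcal V<\infty$. For a small absolute $c_1$, inequalities (C.6) and (C.7) give $\mathbb E\mathcal V\le C\|m^\star\|^2$, where $C$ does not depend on $R$ or on the objectives.

Finally, $v_n=-a_ng$ and $\|g\|\ge\nu\|m\|\ge\nu\|x\|$. Keeping only level $n$ and round $R$ in $\mathcal V$, and returning to the original coordinates,
$$\mathbb E\|x^R-x^\star\|^2\le\frac C{a_n\nu^2}\,e^{-2\eta\sigma R}\,\|m^\star\|^2.$$
Assumption 2 bounds $\|m^\star\|$ by a constant multiple of $\max_i\|\nabla f_i(0)\|$. The time constant is therefore $1/(2\eta\sigma)=18\cdot2^n/(\alpha\delta)$. Since $2^n\le8\kappa^{1/2+\epsilon}$, the theorem follows. □
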